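# Retargeted Particle Filters Can Have an Error Floor Independent of the Number of Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Retargeting moves a particle approximation to a new parameter value by multiplying each weight by a ratio of complete-data likelihoods. Gao, Li and Chen (2025) built a semi-online estimation algorithm on this step. They proved that, at a fixed time, its conditional score estimator is consistent as the number of particles $N$ grows. This paper shows that the consistency cannot in general be made uniform in time, at any rate.

Take a strongly mixing model whose smoothing laws at two parameter values separate exponentially, and resample multinomially at every step. Suppose the parameter alternates between the two values and the particles are never renewed. On every interval longer than a constant times $\log N$, the effective sample size is then below a constant at a positive expected fraction of times. The filtering error is likewise above a constant at a positive expected fraction of times. None of these constants depends on $N$.

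A corresponding floor is proved for the conditional score of the algorithm itself, in a two-state model with projected updates, any constant step size and large $N$. There, accuracy over $T$ steps requires at least order $T/\log N$ renewals unless $N$ is exponential in $T$. Without renewals, $N=e^{\Theta(T)}$ is necessary and sufficient.

## 1 INTRODUCTION

A state-space model consists of a hidden Markov chain and noisy observations of it,

$$x_t\mid x_{0:t-1}\sim f_\theta(\cdot\mid x_{t-1}),\qquad y_t\mid x_{0:t},y_{0:t-1}\sim g_\theta(\cdot\mid x_t).$$

Recursive maximum likelihood moves $\theta$ along a particle estimate of the conditional score $\partial_\theta\log p_\theta(y_t\mid y_{0:t-1})$. The particles were generated under earlier parameter values, which causes a bias. Gao et al. (2025) correct it by *retargeting* the whole particle path after every update. When the weights deteriorate, their algorithm, semiGA-PIS, *renews* the particles by running a new filter from time zero.

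They prove consistency at each fixed time, and argue that renewals can be rare enough to avoid a cost quadratic in the series length $T$. It is natural to hope for a time-uniform version of their theorem. At a fixed parameter, strong mixing gives a time-uniform filtering error of order $N^{-1/2}$ (Del Moral and Guionnet, 2001; Del Moral, 2004). The linear-cost score estimator is less stable, but the known growth of its asymptotic variance is only polynomial (Poyiadjis et al., 2011; Del Moral et al., 2015).

The closest negative results concern a single reweighting. An independent sample collapses unless its size is exponential in the dimension or in a Kullback–Leibler divergence (Bickel et al., 2008; Chatterjee and Diaconis, 2018). Tan et al. (2024) point out a similar dependence on the horizon in the off-parameter estimator of Svensson et al. (2018). Cuin et al. (2026) study the large-$N$ effective sample size (ESS) after one gradient step.

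These results do not decide what repeated retargeting does. As Gao et al. observe, the common ancestry of the particles cancels from the weights. After a collapse onto one path, the weights are well behaved for order $\log N$ steps. A filter that failed once in each such period would still have an average error tending to zero.

This paper rules out that possibility when the parameter keeps returning to two extreme values. It contains three results, all for multinomial resampling at every step.

- Under Assumption A below, the ESS at such visits is bounded independently of $N$ with positive frequency, unless renewals have frequency at least of order $1/\log N$ (Theorem 1).
- Under the same conditions, an alternating parameter gives an error floor for the filter itself (Corollary 1).
- In a two-state model with constant step size and projection, the floor appears along the parameter path that semiGA-PIS generates. Without renewals, its horizon of consistency has order exactly $\log N$ (Theorem 2).

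**Notations.** Time intervals are sets of integers. For normalised weights, $\mathrm{ESS}(w)=1/\sum_iw(i)^2$. Positive constants $c,C$ may change from line to line and never depend on $N$ or $T$.

### 1.1 The Retargeted Particle Filter

Iteration $t$ starts with a parameter $\theta_t\in\Theta$ and $N$ equally weighted paths $x^i_{0:t-1}$.

1. **Propagation.** Draw $x_t^i\sim q_t(\cdot\mid x^i_{0:t-1})$ independently. For each $\theta\in\Theta$, define normalised weights
$$w_t^\theta(i)\propto\frac{p_\theta(x^i_{0:t},y_{0:t})}{p_{\theta_t}(x^i_{0:t-1},y_{0:t-1})\,q_t(x_t^i\mid x^i_{0:t-1})}.$$
2. **Update.** Choose $\theta_{t+1}\in\Theta$.
3. **Resampling or renewal.** Either draw $N$ paths independently with probabilities $w_t^{\theta_{t+1}}$, or renew, that is, replace the population by any $N$ paths.

The choices in steps 2 and 3 may depend arbitrarily on the history. This includes Algorithm 3 of Gao et al. with resampling at every step, as in their theorem and experiments, under any renewal rule.

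## 2 A FLOOR FOR STRONGLY MIXING MODELS

Fix observations $y_{0:T}$ and two values $a,b\in\Theta$. Write $\pi^\theta(x_{0:t})=p_\theta(x_{0:t}\mid y_{0:T})$, let $\mathbb P^a$ and $\mathbb E^a$ refer to $\pi^a$, and put

$$S_t=\log\frac{\pi^b(x_{0:t})}{\pi^a(x_{0:t})}.$$

**Assumption A.** There are $M\ge1$ and $\kappa>0$ such that the following hold.

- **(A1)** State and proposal densities are taken with respect to a probability measure $\nu$. The functions $f_\theta$, $g_\theta(y_t\mid\cdot)$ and $q_t$, including the initial densities, take values in $[1/M,M]$.
- **(A2)** For each $\theta\in\Theta$ there is $\lambda\in[0,1]$ such that, for all $t$, the joint densities of $(x_{0:t},y_{0:t})$ satisfy $p_\theta\propto p_a^{1-\lambda}p_b^\lambda$ as functions of $x_{0:t}$.
- **(A3)** For all $s\le t\le T$, $\ \mathbb E^a[e^{(S_t-S_s)/2}\mid x_{0:s}]\le Me^{-\kappa(t-s)}$.

Condition (A1) is the usual strong mixing. Condition (A2) is automatic when $\Theta=\{a,b\}$, and holds on any segment of an exponential family. Condition (A3) says that the Hellinger affinity of the two smoothing laws decays exponentially. On a finite state space it follows from (A1) whenever $f_b(x'\mid x)/f_a(x'\mid x)$ is not a function of $x$ times a function of $x'$ (Lemma 8).

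Call time $t$ **$a$-diffuse** if $\theta_t=a$ and $\mathrm{ESS}(w_t^b)\ge K$, and define $b$-diffuse symmetrically. Call $t$ **degenerate** unless $[t,t+\ell)$ contains both an $a$-diffuse and a $b$-diffuse time. Throughout, $\mathcal T\subset[0,T)$ is an interval and $R$ is the number of renewals in it.

**Theorem 1.** *Under Assumption A there is $\varepsilon=\varepsilon(M,\kappa)>0$ with the following property. For each $\ell\ge2$ there are $K$ and $C$, depending only on $(M,\kappa,\ell)$, such that for all $N\ge2$ and all update and renewal rules,*

$$\mathbb E\,\#\{t:\ [t,t+\ell)\subset\mathcal T,\ t\text{ degenerate}\}\ \ge\ \varepsilon|\mathcal T|-C(1+\mathbb ER)\log N .$$

The theorem has content when most windows of length $\ell$ visit both $a$ and $b$. If the parameter alternates, a degenerate time is one at which one of two consecutive retargeting steps has ESS below $K$.

**Corollary 1.** *Suppose Assumption A holds, $\theta_t$ alternates between $a$ and $b$, and $0<\nu(U)<1$. Let*

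$$\mathrm{err}_t=\sum_iw_t^{\theta_{t+1}}(i)\mathbf 1_U(x_t^i)-p_{\theta_{t+1}}(x_t\in U\mid y_{0:t}).$$

*There are $c,C>0$, depending only on $(M,\kappa,\nu(U))$, such that for all $N\ge2$,*

$$\sum_{t\in\mathcal T}\mathbb P(|\mathrm{err}_t|\ge c)\ \ge\ c|\mathcal T|-C(1+\mathbb ER)\log N.$$

The proof starts from two positive martingales, the particle estimates of the likelihood at $a$ and at $b$. One population of $N$ paths cannot support both, so their product must decay exponentially. The idea of deducing localisation from such decay comes from directed polymers (Carmona and Hu, 2002; Comets et al., 2003). There the logarithm of the martingale has well controlled increments. Here resampling may delete a dominant particle, so the decay could conceivably occur in rare, very large drops.

The new part of the proof excludes this. Roughly, a stretch without decay leaves many particles slightly behind the dominant ones, and their descendants limit later drops over a longer stretch. An induction carries this protection from a constant time scale up to scale $\log N$, with summable losses.

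## 3 SEMI-ONLINE GRADIENT ASCENT IN A TWO-STATE MODEL

Let $x_t,y_t\in\{-1,1\}$, let $x_0$ be uniform, and take

$$f_\theta(x'\mid x)=\frac{e^{\theta xx'}}{2\cosh\theta},\qquad g(y\mid x)=\frac{e^{xy}}{2\cosh1},\qquad\Theta=[a,b]=[-\tfrac14,\tfrac14].\tag{1}$$

The data are generated by any $\theta^\star\in\Theta$, and the proposal is $f_{\theta_t}$. With $\sigma_\theta(x_{0:t})=\partial_\theta\log p_\theta(x_{0:t},y_{0:t})$, the conditional score estimator is the difference of two estimates based on Fisher's identity,

$$\widehat\nabla_t=\sum_iw_t^{\theta_t}(i)\,\sigma_{\theta_t}(x^i_{0:t})-\frac1N\sum_i\sigma_{\theta_t}(x^i_{0:t-1}).\tag{2}$$

The next parameter is the projection of $\theta_t+\gamma\widehat\nabla_t$ onto $\Theta$. Renewals may follow any rule that does not use future observations. Define the error

$$e_t=\widehat\nabla_t-\partial_\theta\log p_\theta(y_t\mid y_{0:t-1})\big|_{\theta=\theta_t}.$$

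**Theorem 2.** *For every step size $\gamma>0$ there are $c,C,N_0>0$, depending only on $\gamma$, such that the following hold in model (1) for all $N\ge N_0$.*

*(i) For every such renewal rule,*

$$\sum_{t\in\mathcal T}\mathbb P(|e_t|\ge c)\ \ge\ c|\mathcal T|-C(1+\mathbb ER)\log N.$$

*(ii) Without renewals, if $T\le c\log N$, then $\mathbb P(\max_{t<T}|e_t|>N^{-1/4})\le N^{-1/4}$.*

To read off the cost, take $\mathcal T=[T/2,T)$ and ask that the average of $\mathbb P(|e_t|\ge c)$ be below $c/2$. Part (i) then forces $1+\mathbb ER\ge c'T/\log N$. Each of these renewals reruns a filter of length at least $T/2$. Hence either $N\ge e^{c''T}$, or the expected cost is at least $c''NT^2/\log N$.

## 4 CONCLUSIONS

The fixed-time consistency of retargeting has no general time-uniform extension, even for a bounded function of the current state in a strongly mixing two-state model. In the settings above, more particles postpone the error floor only logarithmically. No renewal rule removes it without renewing at a frequency of order at least $1/\log N$.

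**LIMITATIONS.** The results need frequent visits to two fixed extreme parameter values. They do not cover vanishing step sizes, which Gao et al. use in their experiments, or adaptive resampling. They bound the error of the filter and the score, not that of the parameter estimate. The constants are not optimised, and the floor obtained is very small. Whether $O(T/\log N)$ renewals suffice is left open.

## References

Bickel, P., Li, B. and Bengtsson, T. (2008). Sharp failure rates for the bootstrap particle filter in high dimensions. *IMS Collections* 3, 318–329.

Carmona, P. and Hu, Y. (2002). On the partition function of a directed polymer in a Gaussian random environment. *Probab. Theory Related Fields* 124, 431–457.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 1099–1135.

Comets, F., Shiga, T. and Yoshida, N. (2003). Directed polymers in a random environment: path localization and strong disorder. *Bernoulli* 9, 705–723.

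Cuin, J., Carbone, D., Tang, Y. and Akyildiz, O. D. (2026). Efficient stochastic optimisation via sequential Monte Carlo. arXiv:2601.22003.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Del Moral, P., Doucet, A. and Singh, S. S. (2015). Uniform stability of a particle approximation of the optimal filter derivative. *SIAM J. Control Optim.* 53, 1278–1304.

Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* 37, 155–194.

Gao, Y., Li, W. and Chen, R. (2025). Parameter estimation of state space models using particle importance sampling. *AISTATS*. arXiv:2502.00904.

Poyiadjis, G., Doucet, A. and Singh, S. S. (2011). Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika* 98, 65–80.

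Svensson, A., Lindsten, F. and Schön, T. B. (2018). Learning nonlinear state-space models using smooth particle-filter-based likelihood approximations. *IFAC-PapersOnLine* 51(15).

Tan, K., Abkemeier, A. J., He, K., Hooker, G. and Ionides, E. L. (2024). Automatic differentiation for inference on partially observed Markov process models. arXiv:2407.03085.

# Supplementary Materials

## A PROOF OF THEOREM 1

Until the last paragraph of this section we work on an interval without renewals, starting from an arbitrary population. Let $\mathcal F_t$ be the history just before resampling at time $t$, including $\theta_{t+1}$. Constants depend only on $(M,\kappa)$ unless stated otherwise. A superscript $i$ means evaluation on the path of particle $i$.

We often use the maximal inequality: a nonnegative martingale ever exceeds $j$ times its initial value with probability at most $1/j$.

### A.1 Definitions and Lemmas

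By (A1), $\pi^\theta$ is a Markov chain with transition densities in $[M^{-6},M^6]$. Hence $|S_t-S_{t-1}|\le D:=1+12\log M$. Put $d_t=-\mathbb E^aS_t$ and $\tilde S_t=S_t+d_t$. Jensen's inequality and (A3) give

$$0\le d_t-d_{t-1}\le D,\qquad d_t-d_s\ge2\kappa(t-s)-2\log M.\tag{3}$$

At the first time of the interval, set $\omega_t^i=w_t^a(i)/p_a(x^i_{0:t},y_{0:t})$. Afterwards, give a child $j$ of particle $i$ the mass

$$\omega_{t+1}^j=\frac{\omega_t^i}{Nw_t^{\theta_{t+1}}(i)\,q_{t+1}(x^j_{t+1}\mid x^i_{0:t})}.$$

By induction, $w_t^\theta(i)\propto\omega_t^i\,p_\theta(x^i_{0:t},y_{0:t})$ for every $\theta$. Define

$$\alpha_t^i=\omega_t^i\pi^a(x^i_{0:t}),\qquad\beta_t^i=\alpha_t^ie^{S_t^i},\qquad A_t=\sum_i\alpha_t^i,\qquad B_t=\sum_i\beta_t^i.$$

The function $p_\theta(y_{t+1:T}\mid x_t)$ varies with $x_t$ by a factor at most $M^2$. So $\alpha_t^i/A_t$ and $\beta_t^i/B_t$ are within that factor of $w_t^a(i)$ and $w_t^b(i)$. In particular,

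$$\theta_t=a\quad\Longrightarrow\quad\alpha_t^i\ge A_t/(CN)\ \text{ for all }i.\tag{4}$$

**Definition 1.** Set

$$F_t=\log B_t+d_t=\log\sum_i\alpha_t^ie^{\tilde S_t^i},\qquad n_t(z)=\sum_i\alpha_t^i\min\bigl(N/A_t,\ e^{\tilde S_t^i-z}\bigr).$$

When $\theta_t=a$, $n_t(z)$ is a smoothed count of the particles with $e^{d_t}\beta_t^i\ge e^z$. At every time, $n_t$ decreases continuously from $N$ to $0$, and $n_t(z)\le e^{F_t-z}$. Thus $n_t(z)\ge1$ implies $F_t\ge z$.

**Definition 2.** A *block* is an interval $I=[r,r+L)$ whose length is a power of two with $L_*\le L\le\log N/(4D)$. Here $L_*$ is a sufficiently large constant. Put

$$h=L^{2/3},\qquad J=L^{10},\qquad F_t^L=\max\{z:n_t(z)\ge L^{10}\}\le F_t.$$

The *gain* $G(I)$ is the largest of $0$ and the numbers $F_t^L-F_s$ with $s\le t$ in $I$ and $\theta_s=\theta_t=a$. The *deficit* is

$$\Delta(I)=\bigl(d_{r+L}-d_r-G(I)\bigr)^+\in[0,DL].$$

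Assumption A is symmetric in $a$ and $b$. Exchanging them defines a second deficit $\Delta'(I)$, to which the lemmas below also apply.

**Lemma 1.** *Let $(\varphi_t)_{t\ge s}$ be a bounded $\pi^a$-martingale of path functions, chosen using $\mathcal F_s$. Then $Y_t=\sum_i\alpha_t^i\varphi_t^i$ is an $(\mathcal F_t)$-martingale, and*

$$\operatorname{Var}(Y_{t+1}\mid\mathcal F_t)\le\frac CN\sum_i\alpha_t^i\bigl(A_t+B_te^{-S_t^i}\bigr)\,\mathbb E^a[\varphi_{t+1}^2\mid x^i_{0:t}].\tag{5}$$

*In particular, $A_t$ and $B_t$ are martingales.*

**Lemma 2 (a large count persists).** *Fix $s\in I$ and an $\mathcal F_s$-measurable $z$. The following holds outside an event of probability $CL^{-3}$. If $n_s(z)\ge L^8$ and $z\ge F_s-2DL$, then for all $t\ge s$ in $I$ and all $j\ge1$,*

$$n_t(z-h-\log j)\ge\tfrac12L^8\min(j,A_s/A_t).$$

**Lemma 3 (causes of a rise).** *Fix $s\in I$ and $u\in[L^{4/5},L]$. The following holds outside an event of probability $3/J$. If $t\in I\cap[s,s+u]$, $\theta_t=a$ and $F_t\ge F_s+2h$, then*

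$$n_s(F_s-2Du)\ge J\qquad\text{or}\qquad A_t\le A_s/J.$$

**Lemma 4 (change of scale).** *If $I$ is partitioned into blocks $I_k$ of length $u\in[L^{4/5},2L^{4/5}]$, then*

$$\mathbb E\Delta(I)\le\sum_k\mathbb E\Delta(I_k)+CL^{13/15}.$$

**Lemma 5 (short blocks).** *Let $\delta_t$ be the probability that $t$ is degenerate. If $L\ge2\ell$ and $K\ge K_0(L,M)$, then*

$$\mathbb E\Delta(I)\le DL(\delta_r+\delta_{r+L-\ell})+2D\ell+C\log L.$$

**Lemma 6 (long blocks).** *Put $\eta=\kappa/12$ and $m=\lceil16D/\kappa\rceil+3$. If $L>\log N/(8D)$, the overlapping blocks $I_j=I+jL/2$ satisfy*

$$\sum_{j=0}^{m-1}\mathbb E\bigl[\Delta(I_j)+\Delta'(I_j)\bigr]\ge\eta L/2.$$

### A.2 Proofs

*Proof of Lemma 1.* Given $\mathcal F_t$, the variable $Y_{t+1}$ is the average of $N$ independent copies of

$$\frac{\alpha_t^i}{w_t^{\theta_{t+1}}(i)}\cdot\frac{\pi^a(x\mid x^i_{0:t})}{q_{t+1}(x\mid x^i_{0:t})}\,\varphi_{t+1}(x^i_{0:t},x),\qquad i\sim w_t^{\theta_{t+1}},\quad x\sim q_{t+1}(\cdot\mid x^i_{0:t}).$$

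This has mean $Y_t$, and the second fraction is bounded. By (A2) and Hölder's inequality,

$$w_t^\theta(i)\ge w_t^a(i)^{1-\lambda}w_t^b(i)^\lambda\ge c\min(\alpha_t^i/A_t,\ \beta_t^i/B_t).$$

Bounding the variance by the second moment gives (5). The choices $\varphi_t=1$ and $\varphi_t=e^{S_t}$ give $A_t$ and $B_t$. ∎

For the next two proofs, let $\mathcal E$ be the set of paths with $|\tilde S_t-\tilde S_s|\le h$ for all $t\ge s$ in $I$. The chain $\pi^a$ forgets its state at a uniform geometric rate. So the martingale $\mathbb E^a[\tilde S_T\mid x_{0:t}]$ differs from $\tilde S_t$ by at most $C$, and has bounded increments. The maximal form of Azuma's inequality gives

$$\mathbb P^a(\mathcal E^c\mid x_{0:s})\le Ce^{-cL^{1/3}}.\tag{6}$$

*Proof of Lemma 2.* Condition on $\mathcal F_s$ and assume the two hypotheses. Apply Lemma 1 with

$$v=\min(N/A_s,\ e^{\tilde S_s-z}),\qquad\varphi_t=v\,\mathbb P^a(\mathcal E\mid x_{0:t}).$$

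By (6), $Y_s\ge\frac34n_s(z)\ge\frac34L^8$. Wherever $\varphi_t>0$,

$$v\le\min(N/A_s,\ e^{\tilde S_t+h-z}).\tag{7}$$

Also $\mathbb E^a[\varphi_{t+1}^2\mid x_{0:t}]\le v\varphi_t$ and $B_te^{-S_t}=e^{F_t-\tilde S_t}$. Therefore (5) gives

$$\operatorname{Var}(Y_{t+1}\mid\mathcal F_t)\le CY_t\bigl(A_t/A_s+e^{F_t+h-z}/N\bigr).$$

Stop when $A_t>L^3A_s$ or $B_t>L^3B_s$, which happens with probability at most $2L^{-3}$. Before that time,

$$F_t+h-z\le3DL+3\log L+h\le4DL\le\log N.$$

So the stopped martingale has variance at most $CL^4Y_s$ at the end of $I$. By Kolmogorov's inequality it stays above $\frac23Y_s\ge\frac12L^8$, except with probability $CL^{-4}$. Finally, (7) and $\varphi_t\le v$ give

$$n_t(z-h-\log j)\ge\min(j,A_s/A_t)\,Y_t.\qquad∎$$

*Proof of Lemma 3.* Condition on $\mathcal F_s$, put $z=F_s-2Du$, and suppose $n_s(z)<J$. Call a path *high* if $e^{\tilde S_s-z}\ge N/A_s$, and *low* otherwise. Then

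$$\sum_{\rm high}\alpha_s^i\le JA_s/N,\qquad\sum_{\rm low}\alpha_s^ie^{\tilde S_s^i}\le Je^z.$$

By Lemma 1, the processes

$$\sum_{\rm low}\beta_t^i,\qquad\sum_i\alpha_t^ie^{\tilde S_s^i},\qquad\sum_{\rm high}\alpha_t^i\,\mathbb P^a(\mathcal E^c\mid x^i_{0:t})$$

are nonnegative martingales. Outside an event of probability $3/J$, none exceeds $J$ times its initial value. Suppose in addition that $t\in I\cap[s,s+u]$, $\theta_t=a$ and $A_t>A_s/J$.

The low paths contribute at most $e^{Du}J^2e^z\le e^{F_s}$ to $e^{F_t}$.

By (4), a high path with $\tilde S_t-\tilde S_s>h$ would contribute at least $A_s/(CJN)$ to the third martingale. By (6), that martingale is at most $CJ^2e^{-cL^{1/3}}A_s/N$, which is smaller. So there is no such path, and the high paths contribute at most $e^hJe^{F_s}$ to $e^{F_t}$.

Hence $e^{F_t-F_s}\le1+Je^h<e^{2h}$. ∎

*Proof of Lemma 4.* For every $s\in I$, apply Lemma 3, and apply Lemma 2 with $z=F_s^u$. Note that $n_s(F_s^u)\ge u^{10}\ge L^8$. Require also that $A_t\le L^3A_s$ and $B_t\le L^3B_s$ for all $s\le t$ in $I$. All of this holds outside an event of probability $CL^{-2}$, and we argue on its complement.

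List the sub-blocks with gain at least $2h$ in time order. Write their gains as $G_1,\dots,G_p$, where $G_k=z_k-F_{s_k}$ and $z_k=F^u_{t_k}$ for a maximising pair $s_k\le t_k$. Since

$$F_{s_k}\le z_k\le F_{t_k}\le F_{s_k}+Du+3\log L,$$

both $G_k$ and $F_{t_k}-z_k$ are at most $2Du$. So Lemma 2 applies at time $t_k$. With $j=1$ it gives $n_{s_{k+1}}(z_k-h)\ge L^5/2\ge1$, and hence

$$F_{s_{k+1}}\ge z_k-h.\tag{8}$$

Suppose $p\ge2$. We claim that at some time $t\in\{s_p,t_p\}$,

$$F_t^L\ge z_{p-1}-h-2Du.\tag{9}$$

Apply Lemma 3 to the pair $(s_p,t_p)$. In its first case, $F^L_{s_p}\ge F_{s_p}-2Du$, and (8) gives (9). In its second case, $A_{t_{p-1}}/A_{t_p}\ge J/L^3$. Lemma 2 at time $t_{p-1}$, with $j=J$, then gives

$$n_{t_p}(z_{p-1}-h-\log J)\ge L^5J/2\ge J.$$

This implies (9), because $\log J\le2Du$.

Summing (8) gives $z_{p-1}-F_{s_1}\ge\sum_{k<p}G_k-(p-2)h$. The parameter equals $a$ at $s_1$, $s_p$ and $t_p$, so (9) yields

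$$G(I)\ge\sum_{k<p}G_k-(p-1)h-2Du\ \ge\ \sum_{\text{all }k}G(I_k)-2hL/u-4Du.$$

The inequality between the outer terms is trivial when $p\le1$. Thus $\Delta(I)\le\sum_k\Delta(I_k)+CL^{13/15}$. The exceptional event adds at most $CL^{-1}$ to the expectation. ∎

*Proof of Lemma 5.* Let $s$ be the first $a$-diffuse time in $[r,r+\ell)$, if there is one, and condition on $\mathcal F_s$. Then $N\ge K$ and $\max_iw_s^b(i)\le K^{-1/2}$. By (4), every particle at every time $t\ge s$ in $I$ satisfies

$$e^{S_t^i}\le Ce^{DL}K^{-1/2}NB_s/A_s\le L^{-12}NB_s/A_s.\tag{10}$$

Here $K_0$ is chosen to ensure the last inequality and $N\ge L^{12}$.

Stop when $A_t>LA_s$ or $B_t>LB_s$. Before that time, (5) with $\varphi_t=e^{S_t}$ gives

$$\operatorname{Var}(B_{t+1}\mid\mathcal F_t)\le\frac CN\sum_i\beta_t^i\bigl(A_te^{S_t^i}+B_t\bigr)\le CL^{-10}B_s^2.$$

So, with probability at least $1-3/L$, we have $A_t\le LA_s$ and $B_t\ge B_s/2$ for all $t\ge s$ in $I$. On this event (10) gives $L^{10}e^{S_t^i}/B_t\le N/A_t$. Hence $n_t(F_t-10\log L)=L^{10}$, and

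$$F_t^L-F_s\ge d_t-d_s-11\log L.$$

If neither $r$ nor $r+L-\ell$ is degenerate, then $s$ exists and $\theta_t=a$ at one of the last $\ell$ times of $I$. On the event above this gives $\Delta(I)\le2D\ell+11\log L$. In all other cases use $\Delta(I)\le DL$. ∎

*Proof of Lemma 6.* Put $H_t=\sum_i\sqrt{\alpha_t^i\beta_t^i}$. By Cauchy–Schwarz, $H_t^2\le A_tB_t$. By (4),

$$\theta_t=a\quad\Longrightarrow\quad A_tB_t\le CNH_t^2.\tag{11}$$

Apply Lemma 1 to the $\pi^a$-martingale with terminal value $e^{S_t/2}$. With (A3) this gives $\mathbb E[H_t\mid\mathcal F_s]\le Me^{-\kappa(t-s)}H_s$. By Markov's inequality and a union bound, with probability at least $1/2$ all pairs $s\le t$ in $\bigcup_jI_j$ satisfy

$$A_t\le e^{\eta L}A_s,\qquad B_t\le e^{\eta L}B_s,\qquad H_t\le e^{\eta L-\kappa(t-s)}H_s.\tag{12}$$

It suffices to show that (12) forces one of the $2m$ deficits to exceed $\eta L$. Suppose that none does.

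Write $I_j=[r',r'+L)$ and $r_j=r'+L/4$, and put $r_m=r_{m-1}+L/2$. The middle half of $I_j$ is then $[r_j,r_{j+1}]$. By (3), $d_{r'+L}-d_{r'}>\eta L$, so $G(I_j)>0$. A maximising pair $s\le t$ satisfies

$$\log(B_t/B_s)\ge(d_s-d_{r'})+(d_{r'+L}-d_t)-\eta L.$$

By (12), each of the two nonnegative brackets is at most $2\eta L$. By (3), this gives $s\le r_j$ and $t\ge r_{j+1}$. Using (12) twice more, we obtain $B_{r_{j+1}}\ge e^{-3\eta L}B_{r_j}$. The same argument with $\Delta'$ gives $A_{r_{j+1}}\ge e^{-3\eta L}A_{r_j}$.

The time $t$ obtained from $\Delta(I_{m-2})$ has $\theta_t=a$ and lies in $[r_{m-1},r_m]$. Thus (11) and (12) give

$$e^{-(6m+2)\eta L}\le\frac{A_tB_t}{A_{r_0}B_{r_0}}\le CNe^{2\eta L-\kappa(m-1)L}.$$

Since $CN\le e^{(8D+\eta)L}$, we get $\kappa(m-1)\le8D+(6m+5)\eta$. This says $m\le16D/\kappa+17/6$, a contradiction. ∎

*Proof of Theorem 1.* Put $\varepsilon=\eta/(32Dm)$, which does not depend on $\ell$. Let $k_0$ be a large integer, depending on $(M,\kappa,\ell)$. Choose $K$ larger than $\exp(4D2^{k_0})$ and than $K_0(2^k,M)$ for all $k_0\le k<2k_0$. If $N<K$, every time is degenerate and the theorem holds. So assume $N\ge K$.

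Let $L=2^k$ be the largest admissible block length. Then $k\ge k_0$ and $L>\log N/(8D)$. Replace $k$ by $\lceil4k/5\rceil$ repeatedly until it lies in $[k_0,2k_0)$, and call the resulting length $L_0$. Apply Lemma 4 at each change of scale, and Lemma 5 at scale $L_0$. For a block $I$ of length $L$ this gives

$$\mathbb E\Delta(I)\le DL_0\sum_{r'}(\delta_{r'}+\delta_{r'+L_0-\ell})+\rho L.\tag{13}$$

Here $r'$ ranges over the starting points of its $L/L_0$ sub-blocks, and

$$\rho=C\sum_{j\ge k_0}2^{-2j/15}+\frac{2D\ell+C\log L_0}{L_0}\le\frac\eta{8m}$$

for large $k_0$. The same bound holds for $\Delta'$.

Take an interval $W$ of length $2mL$. Let $\Sigma$ be the sum of $\delta_t$ over $t$ with $[t,t+\ell)\subset W$. Insert (13) into Lemma 6, and average the starting point of $I$ over the first $mL$ times of $W$. Each term $\delta$ averages to at most $\Sigma/(mL)$. Hence

$$\eta L/2\le4D\Sigma+2m\rho L,\qquad\text{so}\qquad\Sigma\ge\frac{\eta L}{16D}=\varepsilon|W|.$$

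Now allow renewals. Couple the algorithm with a run that agrees with it until the first renewal in $W$. At that point the second run resamples instead, and afterwards it chooses the parameter $a$ and never renews. The bound just proved applies to the second run. For the actual run, therefore,

$$\Sigma\ge\varepsilon|W|-|W|\,\mathbb P(\text{a renewal in }W).$$

Sum over $\lfloor|\mathcal T|/|W|\rfloor$ disjoint intervals and use $|W|\le C\log N$. ∎

## B PROOFS OF COROLLARY 1 AND THEOREM 2

Before propagation at time $t$, let $v_i\propto p_b(x^i_{0:t-1},y_{0:t-1})/p_a(x^i_{0:t-1},y_{0:t-1})$ be normalised weights, and put

$$V_t^a=\{\theta_t=a,\ \max_iv_i\ge M^{-6}/K\}.$$

Define $V_t^b$ symmetrically, and let $V_t=V_t^a\cup V_t^b$.

**Lemma 7.** *Assume (A1) and $0<\nu(U)<1$. If $\theta_t=a$ and $t$ is not $a$-diffuse, then $V_t^a$ occurs. On $V_t^a$, given the observations and the history before propagation,*

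$$\Bigl|\sum_iw_t^b(i)\mathbf 1_U(x_t^i)-p_b(x_t\in U\mid y_{0:t})\Bigr|\ge c/K$$

*with probability at least $c$, where $c$ depends only on $M$ and $\nu(U)$.*

**Lemma 8.** *Suppose the state space is finite, $\nu$ charges every state, and (A1) holds. If $f_b(x'\mid x)/f_a(x'\mid x)$ is not a function of $x$ times a function of $x'$, then (A3) holds, possibly with a larger $M$. Its constants do not depend on $T$ or on the observations.*

*Proof of Lemma 7.* When $\theta_t=a$, we have $w_t^b(i)\propto v_i\rho_i$, where $\rho_i=f_bg_b/q_t\in[M^{-3},M^3]$. An ESS below $K$ gives $\max_iw_t^b(i)>1/K$, which proves the first claim.

The number $P=p_b(x_t\in U\mid y_{0:t})$ lies in $[c,1-c]$. The error equals

$$\frac{\sum_iv_i\rho_i(\mathbf 1_U(x_t^i)-P)}{\sum_iv_i\rho_i}.$$

The denominator is at most $M^3$, and the terms of the numerator are independent. The term with the largest $v_i$ is above $c/K$ with probability at least $c$, and below $-c/K$ with probability at least $c$. Condition on the other terms and choose the sign that agrees with their sum. ∎

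*Proof of Lemma 8.* Let $Q_t^a,Q_t^b$ be the transition matrices of $\pi^a,\pi^b$. Their entries are bounded below. The ratio $Q_t^b/Q_t^a$ has the same $2\times2$ cross-ratios as $f_b/f_a$, and one of these is a fixed number different from $1$. So the two matrices differ by at least $c$ in some entry.

The entrywise geometric mean $\sqrt{Q_t^aQ_t^b}$ therefore has entries at least $c$, row sums at most $1$, and one row sum at most $1-c$. A product of two such matrices has all row sums at most $1-c^2$. The left side of (A3) is a row sum of a product of $t-s$ of them. ∎

*Proof of Corollary 1.* Use Theorem 1 with $\ell=2$. If $t$ is degenerate, then $V_t$ or $V_{t+1}$ occurs. By Lemma 7 and its mirror image, $\mathbb P(|\mathrm{err}_t|\ge c/K)\ge c\,\mathbb P(V_t)$. Sum over $t$. ∎

*Proof of Theorem 2(i).* Model (1) satisfies Assumption A uniformly in the data, by its exponential form and Lemma 8. Given the past, each value of the next observation has probability at least $1/9$. Constants may now depend on $\gamma$.

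**Step 1: the exact score.** The filtering mean $\mu_t^\theta$ satisfies

$$\mu_t^\theta=\tanh\bigl(y_t+\operatorname{artanh}(\mu_{t-1}^\theta\tanh\theta)\bigr),\qquad\mu_{-1}^\theta=0.\tag{14}$$

Moreover, $p_\theta(y_{t+1}\mid y_{0:t})=(1+y_{t+1}\zeta_t)/2$ with $\zeta_t=\tanh(1)\tanh(\theta)\mu_t^\theta$.

Write a dot for $\partial_\theta$. From (14), $y_t\mu_t^\theta\ge\tanh(3/4)>5/8$ and $|\dot\mu_t^\theta|\le1+\frac4{15}|\dot\mu^\theta_{t-1}|$, so $|\dot\mu_t^\theta|\le15/11$. Hence

$$y_t\dot\zeta_t\ge\tfrac34\bigl(\tfrac{15}{16}\cdot\tfrac58-\tfrac14\cdot\tfrac{15}{11}\bigr)>0.18,\qquad|\zeta_t|\le\tfrac14.$$

The exact conditional score at time $t\ge1$ therefore has sign $y_{t-1}y_t$ and absolute value at least $1/7$. If $|e_t|\le1/14$, the unprojected update moves at least $\gamma/14$ in that direction. So $k=\lceil7/\gamma\rceil$ such steps in one direction reach an endpoint of $\Theta$.

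**Step 2: applying Theorem 1.** Consider the products $y_{r-1}y_r$ for $t<r<t+\ell-1$. Choose $\ell$ so that, with probability at least $1-\varepsilon/2$, they contain a run of $k$ plus signs and a run of $k$ minus signs. This is possible because $\varepsilon$ does not depend on $\ell$.

If both runs occur and $|e_r|\le1/14$ throughout $[t,t+\ell)$, then this window visits both endpoints. If $t$ is also degenerate, some $V_r$ occurs in the window. Theorem 1, applied conditionally on the data, gives

$$\ell\sum_{t\in\mathcal T}\bigl\{\mathbb P(|e_t|>\tfrac1{14})+\mathbb P(V_t)\bigr\}\ge\tfrac\varepsilon2|\mathcal T|-C(1+\mathbb ER)\log N.\tag{15}$$

It remains to prove, for $t\ge1$ and large $N$, that

$$\mathbb P\Bigl(\text{a renewal in }[t,t+k),\ \text{ or }\max_{t\le r\le t+k}|e_r|\ge c\Bigr)\ge c\,\mathbb P(V_t).\tag{16}$$

Indeed, summing (16) over $[t,t+k]\subset\mathcal T$ counts each renewal and each error at most $k+1$ times. Together with (15), this proves (i).

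**Step 3: a filtering error reaches the other endpoint.** Condition on a history in $V_t^a$, an event determined before $y_t$ is seen. The case $V_t^b$ is the same, with alternating observations. Condition further on $y_{t-1}=y_t=\dots=y_{t+k-1}$, which has probability at least $9^{-k}$.

To prove (16) we may suppress renewals, and set all later parameters to $b$ as soon as some $|e_r|>1/14$. This changes the run only when the event in (16) occurs, provided $c\le1/14$. We then have $\theta_{t+k}=b$, and

$$\theta_r\ge a+\lambda_0(b-a)\quad\text{for }t<r\le t+k,\qquad\lambda_0=\min(\gamma/7,1).$$

Put $\hat\mu_r^\theta=\sum_iw_r^\theta(i)x_r^i$ and $\Lambda_r=\max_iw_r^b(i)/w_r^a(i)\ge1$. Since $\theta_t=a$, we have $\Lambda_t\le CN$. By Lemma 7, $|\hat\mu_t^b-\mu_t^b|\ge c$ with probability at least $c$. Below, $O_P$ and $o_P$ refer to $N\to\infty$, uniformly in the conditioning.

For a child of particle $i$ with new state $x$, the weight $w_{r+1}^\theta$ is proportional to

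$$\xi^\theta=\frac{w_r^\theta(i)}{w_r^{\theta_{r+1}}(i)}\cdot\frac{f_\theta(x\mid x_r^i)\,g(y_{r+1}\mid x)}{f_{\theta_{r+1}}(x\mid x_r^i)}.$$

Across children, these variables are conditionally independent and identically distributed, with mean in $[1/9,1]$. By (A2), $\xi^b\le C\Lambda_r^{1-\lambda_0}$.

Suppose $\Lambda_r=O_P(N)$. The sample means of $\xi^b$ and $x\xi^b$ then have conditional variance $O_P(N^{-\lambda_0})$. So $\hat\mu_{r+1}^b$ is the image of $\hat\mu_r^b$ under the map (14) with $\theta=b$, up to $o_P(1)$. Also, with bars denoting sample means,

$$\Lambda_{r+1}\le C\Lambda_r\,\bar\xi^a/\bar\xi^b=O_P(N).$$

The map (14) with $\theta=b$ has derivative bounded away from zero on $[-1,1]$. By induction, at $r=t+k-1$ we have $\Lambda_r=O_P(N)$ and, for large $N$,

$$\mathbb P\bigl(|\hat\mu_r^b-\mu_r^b|\ge c\bigr)\ge c.\tag{17}$$

**Step 4: a filtering error forces a score error.** Keep $r=t+k-1$. Up to a term common to all particles,

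$$\sigma_b(x^i_{0:r})=2\log\bigl(w_r^b(i)/w_r^a(i)\bigr).$$

This logarithm is at most $\log\Lambda_r$, and it is below $-u$ with $w_r^b$-probability at most $e^{-u}$. So $\sigma_b$ has variance $O_P(\log^2N)$ under $w_r^b$.

Subtract the $w_r^b$-mean of $\sigma_b$ from both terms of (2), and apply Chebyshev's inequality to the $N$ independent children. For $y_{r+1}=y$ this gives $\widehat\nabla_{r+1}=\hat\psi_y+o_P(1)$, where

$$\hat\psi_y=\partial_\theta\log\sum_iw_r^\theta(i)\,p_\theta(y\mid x_r^i)\Big|_{\theta=b}=\partial_\theta\log(1+y\hat\zeta)\big|_{\theta=b},\qquad\hat\zeta=\tanh(1)\tanh(\theta)\hat\mu_r^\theta.$$

From now on evaluate everything at $\theta=b$. The exact score is $\psi_y=y\dot\zeta_r/(1+y\zeta_r)$. Both $\sum_y(1+y\hat\zeta)\hat\psi_y$ and $\sum_y(1+y\zeta_r)\psi_y$ vanish. Therefore

$$\sum_y(1+y\hat\zeta)(\psi_y-\hat\psi_y)=(\hat\zeta-\zeta_r)\,\dot\zeta_r\sum_y\frac1{1+y\zeta_r}.$$

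The last sum is at least $2$, so

$$\max_y|\psi_y-\hat\psi_y|\ge|\dot\zeta_r|\,|\hat\zeta-\zeta_r|\ge c\,|\hat\mu_r^b-\mu_r^b|.$$

The maximising $y$ is observed with probability at least $1/9$. With (17), this proves (16). ∎

*Proof of Theorem 2(ii).* Let $\chi_t(x_{0:t})$ be the empirical frequency of a path after propagation, divided by $p_{\theta_t}(x_{0:t}\mid y_{0:t-1})$. Given the past, the paths at time $t+1$ are independent, with law proportional to

$$\chi_t(x_{0:t})\,p_{\theta_{t+1}}(x_{0:t+1}\mid y_{0:t}).$$

While $\max\chi_t\le2\min\chi_t$, every path has probability at least $e^{-CT}$ under this law. Apply Chebyshev's inequality, and take a union bound over paths and times. Outside an event of probability $e^{CT}N^{-1/3}$, every frequency is within a factor $1\pm N^{-1/3}$ of its conditional probability for as long as this condition holds.

By induction the condition then never fails, and $\chi_t=1+O(TN^{-1/3})$ for all $t<T$. If $\chi_t\equiv1$, the estimator (2) is exact by Fisher's identity. Since $|\sigma_\theta|\le2T$, it follows that $|e_t|\le CT^2N^{-1/3}$. For $T\le c\log N$ with $c$ small, and for large $N$, both this bound and the exceptional probability are at most $N^{-1/4}$. ∎
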